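\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{Edelman}{Edelman's law}
\newtheorem*{Nie}{Nie's inequality}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Edelman's law for random linear combinations of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

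\begin{document}
\maketitle

\begin{abstract}
Let $M=\sum_{i=1}^n\xi_iM_i$, where the $M_i$ are fixed real or complex $m\times m$ matrices and the $\xi_i$ are independent, uniformly bounded random variables with mean zero and variance one. We prove that the minimum singular value of $\sqrt m\,M$ has the same limiting distribution as for a matrix with independent standard Gaussian entries. We assume two conditions on the scalars $x^*My$: their covariances agree with the Gaussian ones, and they satisfy a Lindeberg condition at scale $m^{-1/2}$. Both are required up to an error smaller than a fixed power of $1/\log m$, and both can hold with only $n=m\log^{O(1)}m$ summands. Under the same conditions we obtain an anti-concentration inequality for $M_0+M$, for every deterministic $M_0$, at the optimal scale up to logarithms.

For real matrices with jointly Gaussian entries, a one-sided hypothesis gives the optimal order. If $\Tr(B^TM)$ has variance at least $\|B\|_F^2$ for every $B$ of rank at most three, then the minimum singular value is below $\eps m^{-1/2}$ with probability $O(\eps)$. The symmetric version is an optimal Wegner estimate.
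\end{abstract}

\section{Introduction}

We study the minimum singular value of
\begin{equation}\label{model}
M=M_0+\sum_{i=1}^n\xi_iM_i,
\end{equation}
where $M_0,\ldots,M_n$ are deterministic $m\times m$ matrices over $\F=\R$ or $\mathbb C$, and $\xi_1,\ldots,\xi_n$ are independent real random variables. Every entry of $M$ may depend on every coefficient, and $n$ may be much smaller than $m^2$.

We write $\sigma_1(M)\ge\cdots\ge\sigma_m(M)$ for the singular values. We put $\beta=1$ if $\F=\R$ and $\beta=2$ if $\F=\mathbb C$. Matrices form a real Euclidean space with inner product $\ip{A}{B}=\re\Tr(A^*B)$ and norm $\|\cdot\|_F$, and $\|\cdot\|$ is the operator norm. We call the coefficients \emph{$L$-bounded} if they are independent and satisfy $\E\xi_i=0$, $\E\xi_i^2=1$ and $|\xi_i|\le L$.

\subsection{Limiting distribution of the minimum singular value}

The starting point is the following exact computation.

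\begin{Edelman}\cite{Edelman}
Let $M$ have independent standard Gaussian entries in $\F$. Then for every $\eps\ge0$,
\begin{equation}\label{edelman}
\lim_{m\to\infty}\PP\left(\sigma_m(M)>\frac{\eps}{\sqrt m}\right)=
\begin{cases}
e^{-\eps-\eps^2/2},&\text{if }\F=\R,\\
e^{-\eps^2},&\text{if }\F=\mathbb C.
\end{cases}
\end{equation}
\end{Edelman}

Tao and Vu \cite{TV} extended \eqref{edelman} to i.i.d.\ entries with enough moments, and Che and Lopatto \cite{CL} treated sparse matrices. For sharp tail bounds in the i.i.d.\ case see \cite{SSS,HC}. These works rely on independence of the entries.

For the general model \eqref{model}, the intrinsic freeness and universality theorems of \cite{BBvH,BvH} describe the spectrum on scales much larger than the spacing of the singular values. Polynomial lower bounds on $\sigma_m$ are known for pencils in matrices with independent entries \cite{CKMYZ,Han}. Nie \cite{Nie} showed that for Gaussian coefficients no such structure is needed: it is enough to control the scalars $x^*My$.

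\begin{Nie}\cite[Theorem 1.6]{Nie}
Let $M$ have jointly Gaussian entries. Suppose that $\PP(|x^*My|>\alpha)\ge\frac12$ for all unit vectors $x,y$, and that $\PP(\sigma_1(M)>s)\le\frac18$. Then, with an absolute constant $c$,
$$\PP\left(\sigma_m(M)\le\frac{\eps^2\alpha^2}{m^3s}\right)\le c\eps\qquad\text{for every }\eps\ge0.$$
\end{Nie}

We show that the same scalars also determine the limiting distribution of $\sigma_m(M)$, and that they do so for discrete coefficients.

\begin{definition}\label{def-iso}
Let $0<\delta\le1$. The family $M_1,\ldots,M_n$ is \emph{$\delta$-isotropic} if
$$\left|\sum_{i=1}^n\ip{M_i}{B}\ip{M_i}{B'}-\frac1\beta\ip{B}{B'}\right|\le\delta$$
for all rank-one matrices $B,B'\in\F^{m\times m}$ of norm one. It is \emph{$\delta$-spread} if
$$\sum_{i=1}^n|x^*M_iy|^2\min\left\{1,\sqrt m\,|x^*M_iy|\right\}\le\delta$$
for all unit vectors $x,y\in\F^m$.
\end{definition}

Up to a constant factor in $\delta$, the first condition is the restricted isometry property for matrices of rank two, familiar from low-rank recovery \cite{CP}. The second is Lindeberg's condition for the sum $\sum_i\xi_i\,x^*M_iy$, with threshold $m^{-1/2}$. Our main result is the following.

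\begin{theorem}\label{main-1}
There is an absolute constant $c_{1.2}>0$ with the following property.

Fix $L$. For each $m$, let $M=\sum_{i=1}^n\xi_iM_i$, where the coefficients are $L$-bounded and the family $M_1,\ldots,M_n$ is $\delta_m$-isotropic and $\delta_m$-spread. Suppose that
$$\delta_m(\log m)^{c_{1.2}}\longrightarrow0.$$
Then $M$ satisfies \eqref{edelman}.
\end{theorem}

For Gaussian coefficients the Lindeberg condition can be dropped.

\begin{corollary}\label{cor-gauss}
Let $M=\sum_{i=1}^ng_iM_i$ with independent standard normal $g_i$. If the family is $\delta_m$-isotropic and $\delta_m(\log m)^{c_{1.2}}\to0$, then $M$ satisfies \eqref{edelman}.
\end{corollary}

Isotropy with $\delta<\frac12$ forces $n\ge m$, since otherwise some unit $x$ is orthogonal to all the vectors $M_iy$. Up to logarithms, this many summands suffice.

\begin{proposition}\label{prop-example}
Let $\F=\R$ and $n\ge m$. Let $M_i=n^{-1/2}S_i$, where all entries of $S_1,\ldots,S_n$ are independent uniform signs. With probability at least $1-e^{-m}$, the family is $\delta$-isotropic and $\delta$-spread for every $\delta\in[c_{1.4}\sqrt{m/n},1]$, where $c_{1.4}$ is an absolute constant.
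\end{proposition}

Thus Theorem \ref{main-1} covers matrices whose $m^2$ entries have a covariance matrix of rank $m\log^{O(1)}m$. The matrix units are isotropic but not spread, so the theorem complements that of Tao and Vu and does not contain it.

The covariances in Definition \ref{def-iso} cannot be replaced by variances alone. Let $m$ be even and
$$M=\begin{pmatrix}G&-G'\\G'&G\end{pmatrix},$$
where $G$ and $G'$ have independent real standard normal entries. Then $x^TMy$ is standard normal for all real unit vectors $x,y$. But $\sigma_m(M)$ is the minimum singular value of $G+iG'$, so the limit in \eqref{edelman} is $e^{-\eps^2/4}$.

Our proof uses Stein's method \cite{Stein}. We show that $M$ approximately satisfies Gaussian integration by parts for functions of its small singular values. The identities obtained are loop equations in the sense of \cite{Johansson}, and, as in \cite{BMP}, we first use them to bound the number of small singular values. We then combine them into a differential equation for the law of $\sigma_m$. This is the limiting form of the equation that Edelman derived from the explicit joint density.

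\subsection{Matrix anti-concentration inequality with bounded coefficients}

In smoothed analysis the matrix $M_0$ is chosen by an adversary. When the noise has independent standard normal entries, Sankar, Spielman and Teng \cite{SST} proved that
\begin{equation}\label{sst}
\PP\left(\sigma_m(M)\le\frac{\eps}{\sqrt m}\right)\le c\eps
\end{equation}
for every $M_0$. Nie \cite[Section 1.3]{Nie} raised the problem of bounding $\sigma_m(M)$ in \eqref{model} for non-Gaussian coefficients, such as uniform ones. For the families of Definition \ref{def-iso} we reach the scale of \eqref{sst} up to logarithms.

\begin{theorem}\label{main-2}
There is an absolute constant $c_{1.5}>0$ with the following property.

Let $M$ be as in \eqref{model}, where $M_0$ is arbitrary, the coefficients are $L$-bounded, and $M_1,\ldots,M_n$ is $\delta$-isotropic and $\delta$-spread. Then for every $\eps\ge0$,
$$\PP\left(\sigma_m(M)\le\frac{\eps}{\sqrt m}\right)\le c_{1.5}L^2\log^3(2m)\left(\eps+\delta^{1/c_{1.5}}\right).$$
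\end{theorem}

The bound does not involve $\|M_0\|$. For this, isotropy alone is not enough (compare \cite{TV2}). If the noise has independent sign entries and $M_0=\mathrm{diag}(1,N,\ldots,N)$, then with probability $\frac12$ we have $\sigma_m(M)\to0$ as $N\to\infty$.

\subsection{Optimal bound for real matrices with jointly Gaussian entries}

Isotropy is a two-sided condition, whereas Nie's small-ball condition is one-sided. For real Gaussian matrices we obtain \eqref{sst} itself from a one-sided condition, at the price of testing against rank three in place of rank one.

\begin{definition}\label{def-test}
For the real matrix type, a \emph{test matrix} is a real matrix of rank at most three. For the real symmetric type, it is the symmetric part of such a matrix.
\end{definition}

\begin{theorem}\label{main-3}
There is an absolute constant $c_{1.7}>0$ with the following property.

Let $M$ be a real or real symmetric $m\times m$ matrix with jointly Gaussian entries and arbitrary mean. Suppose that $\Var\ip{M}{B}\ge\|B\|_F^2$ for every test matrix $B$ of the same type. Then for every $\eps\ge0$,
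$$\PP\left(\sigma_m(M)\le\frac{\eps}{\sqrt m}\right)\le c_{1.7}\eps.$$
In the symmetric case, the expected number of eigenvalues of $M$ in any interval $I$ is at most $c_{1.7}\sqrt m\,|I|$.
\end{theorem}

There is no upper bound on the mean, the variances or the norm. By Edelman's law and the semicircle law, both conclusions are optimal up to the constant. The second extends the Wegner estimate of Aizenman, Peled, Schenker, Shamis and Sodin \cite{APSSS}, in which the noise is a GOE matrix.

In the symmetric case the test matrices $xx^T$ used in \cite{Nie} would not suffice. Indeed, for a standard normal $g$, the matrix $gI+\frac1m\mathrm{diag}(1,\ldots,m)$ has $\sigma_m\le\frac1m$ with probability at least $\frac13$. We do not know whether rank one suffices for the real type.

The stronger tests cost only a constant factor in the number of summands. This gives a counterpart of \cite[Theorem 1.8]{Nie} at the optimal scale.

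\begin{corollary}\label{cor-sum}
There is an absolute constant $c_{1.8}>0$ with the following property.

Let $M_0,\ldots,M_n$ be independent random matrices, all real or all real symmetric. Let $\alpha>0$ and $0<\gamma\le1$, and suppose that $\sum_{i=1}^n\PP(|\ip{M_i}{B}|>\alpha)\ge n\gamma$ for every test matrix with $\|B\|_F=1$. Let $g_1,\ldots,g_n$ be independent standard normal variables, independent of the matrices. If $n\ge\frac{c_{1.8}m}{\gamma}\log\frac2\gamma$, then $M=M_0+n^{-1/2}\sum_ig_iM_i$ satisfies, for every $\eps\ge0$,
$$\PP\left(\sigma_m(M)\le\eps\alpha\sqrt{\frac\gamma m}\right)\le c_{1.8}\eps+\exp\left(-\frac{n\gamma}{c_{1.8}}\right).$$
\end{corollary}

The proof of Theorem \ref{main-3} is independent of the other proofs. The required estimate is easy for a Gaussian measure weighted by the squared determinant, and the unweighted measure is a mixture of such measures. This controls all but four singular values. The Kac--Rice formula then shows that the density of singular values has no peak narrower than $m^{-1/2}$.

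\section{Proofs of Theorem \ref{main-1} and Theorem \ref{main-2}}

We rescale so that the minimum singular value should be of order one. Put
$$X=\sqrt m\,M,\qquad X_0=\sqrt m\,M_0,\qquad A_i=\sqrt m\,M_i,\qquad \psi(s)=\min\{s^2,s^3\}.$$
The hypotheses become
\begin{align}
\left|\sum_i\ip{A_i}{B}\ip{A_i}{B'}-\frac m\beta\ip{B}{B'}\right|&\le\delta m,\label{iso}\\
\sum_i\psi(|x^*A_iy|)&\le\delta m.\label{spread}
\end{align}
Let $\ell=5+8\log(2m)$. The letter $C$ and the exponents in $K^{O(1)}$ denote absolute constants.

We also use $X$ for a variable matrix, with singular value decomposition $\sum_j\sigma_ju_jv_j^*$ over $\F$. For a matrix $D$ we write $d_{jk}=u_j^*Dv_k$, and $\partial_D$ is the derivative in direction $D$. The gradient $\nabla$ and the Laplacian $\Delta$ are taken in the Euclidean space $\F^{m\times m}$.

\subsection{A norm adapted to the small singular values}

Define
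$$\widehat D=\begin{pmatrix}0&D\\D^*&0\end{pmatrix},\qquad R_t=(\widehat X-itI)^{-1},\qquad Y_t=\frac12\im\Tr R_t=\sum_j\frac{t}{\sigma_j^2+t^2}.$$
We allow $t=0$ when $X$ is invertible. The matrix $R_t$ is normal, with $|R_t|=(\widehat X^2+t^2I)^{-1/2}$. For a scale $\eta\in[1,m]$, let
$$w_\eta(\sigma)=\frac1m+\int_\eta^{2m}\frac{dt}{\sigma^2+t^2},\qquad W=w_\eta(\widehat X),$$
\begin{equation}\label{Lambda}
\Lambda_\eta=\sum_jw_\eta(\sigma_j)=1+\int_\eta^{2m}Y_t\,\frac{dt}t.
\end{equation}
Let $a=\max\{\sigma,\eta\}$. If $a\le m$, the integral over $[a,2a]$ is at least $\frac1{4a}$. If $a>m$, then $\frac1m\ge\frac1a$. Hence
\begin{equation}\label{wlower}
w_\eta(\sigma)\ge\frac1{4\max\{\sigma,\eta\}},\qquad\text{and so}\qquad|R_t|\preceq4W\quad\text{for }t\ge\eta.
\end{equation}
We measure a perturbation $D$ of $X$ by the norm
$$\rho_X(D)=\big\|W^{1/2}\widehat DW^{1/2}\big\|_F+\sup_{t\ge\eta}\big|\Tr(R_t\widehat D)\big|.$$
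Until Section \ref{sec-anti} the scale $\eta$ is fixed and we write $\Lambda=\Lambda_\eta$.

The first lemma is the only place where the spread condition is used. It holds for every $X$, so we need no information about the singular vectors.

\begin{lemma}\label{lem-sum}
For all $X$ and $D$ we have $\rho_X(D)\le12\Lambda\|D\|$. Moreover,
$$\sum_i\psi(\rho_X(A_i))\le C\Lambda^3\delta m.$$
\end{lemma}

\begin{proof}
Let $w_j=w_\eta(\sigma_j)$. We have $\|W^{1/2}\widehat DW^{1/2}\|_F^2=2\sum_{j,k}w_jw_k|d_{jk}|^2$. For $t\ge\eta$,
$$\big|\Tr(R_t\widehat D)\big|^2=\left|2\sum_j\frac{\sigma_j\re d_{jj}}{\sigma_j^2+t^2}\right|^2\le64\Lambda\sum_jw_j|d_{jj}|^2.$$
So there is a probability vector $(\pi_{jk})$, not depending on $D$, such that
$$\rho_X(D)^2\le(12\Lambda)^2\sum_{j,k}\pi_{jk}|d_{jk}|^2.$$
This gives the first claim. The function $\psi_0(s)=\int_0^s\min\{1,\sqrt r\}\,dr$ is convex and increasing, and $\frac23\psi(s)\le\psi_0(s^2)\le\psi(s)$. Also $\psi(cs)\le c^3\psi(s)$ for $c\ge1$. By Jensen's inequality,
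$$\psi(\rho_X(D))\le\frac32(12\Lambda)^3\sum_{j,k}\pi_{jk}\psi(|d_{jk}|).$$
Take $D=A_i$, sum over $i$, and apply \eqref{spread} to each pair $(u_j,v_k)$.
\end{proof}

\begin{lemma}\label{lem-stable}
If $h\in\R$ and $|h|\rho_X(D)\le\frac18$, then
$$\Lambda(X+hD)\le\ell\Lambda(X)\qquad\text{and}\qquad\rho_{X+hD}(D)\le\ell\rho_X(D).$$
\end{lemma}

\begin{proof}
By homogeneity we may take $h=1$. Primes denote quantities at $X+D$. For $t\ge\eta$ let $E=|R_t|^{1/2}\widehat D|R_t|^{1/2}$. By \eqref{wlower}, $\|E\|_F\le4\rho_X(D)\le\frac12$. With the unitary matrix $U=|R_t|R_t^{-1}$, we have
$$R_t'=|R_t|^{1/2}(U+E)^{-1}|R_t|^{1/2},\qquad\|(U+E)^{-1}\|\le2.$$
Therefore $\im R_t'\preceq2|R_t|\preceq8W$. Since $W'=\frac1mI+\int_\eta^{2m}\im R_t'\,\frac{dt}t$, we get
$$W'\preceq(1+8\log(2m))W.$$
This bounds $\Lambda'=\frac12\Tr W'$ and the first term of $\rho_{X+D}(D)$, which equals $(\Tr W'\widehat DW'\widehat D)^{1/2}$. For the second term,
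$$\big|\Tr((R_t'-R_t)\widehat D)\big|=\big|\Tr(U^{-1}E(U+E)^{-1}E)\big|\le2\|E\|_F^2\le4\rho_X(D).$$
Adding the two bounds completes the proof.
\end{proof}

\begin{lemma}\label{lem-der}
Suppose that $|R_t|\preceq KW$. Then for integers $p\ge1$ and $1\le k\le3$,
$$\big|\partial_D^k\Tr R_t^p\big|\le\big((p+2)K\rho_X(D)\big)^k\,\|R_t^p\|_F.$$
\end{lemma}

\begin{proof}
We have $\partial_DR_t=-R_t\widehat DR_t$. So the derivative is a sum of at most $(p+2)^k$ terms $\pm\Tr(R_t^{a_1}\widehat D\cdots R_t^{a_k}\widehat D)$, with $a_j\ge1$ and $\sum_j(a_j-1)=p$. Define $E$ and $U$ as in the previous proof, so that $\|E\|_F\le K\rho_X(D)$. Each term equals $\pm\Tr(B_1E\cdots B_kE)$ with $B_j=U^{-1}R_t^{a_j-1}$. Its modulus is at most $\|R_t^p\|_F\|E\|_F$ if $k=1$, and at most $\|R_t\|^p\|E\|_F^k$ if $k\ge2$. Finally, $\|R_t\|^p\le\|R_t^p\|_F$ because $R_t$ is normal.
\end{proof}

\subsection{Approximate integration by parts}

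We use the functions
$$F_t=\frac12\sum_j\log(\sigma_j^2+t^2),\qquad T=\sum_j\sigma_j^{-2}=\frac12\Tr R_0^2,\qquad T_2=\sum_j\sigma_j^{-4}.$$
Since $F_t=\frac12\log|\det(\widehat X-itI)|$, we have
\begin{equation}\label{Fder}
\partial_D^kF_t=\frac{(-1)^{k-1}(k-1)!}{2}\re\Tr\big((R_t\widehat D)^k\big).
\end{equation}
In the singular bases, the case $k=2$ reads
\begin{equation}\label{hessF}
\partial_D^2F_t=\sum_{j,k}\frac{t^2|d_{jk}|^2-\sigma_j\sigma_k\re(d_{jk}d_{kj})}{(\sigma_j^2+t^2)(\sigma_k^2+t^2)}.
\end{equation}
Differentiating in $t^2$ at $t=0$ gives
\begin{equation}\label{hessT}
\partial_D^2T=2\sum_{j,k}\left(\frac{|d_{jk}|^2}{\sigma_j^2\sigma_k^2}+\frac{\re(d_{jk}d_{kj})}{\sigma_j\sigma_k}\big(\sigma_j^{-2}+\sigma_k^{-2}\big)\right).
\end{equation}
Summing over an orthonormal basis of directions, we obtain
\begin{equation}\label{laplace}
\Delta F_t=\beta Y_t^2-(2-\beta)\sum_j\frac{\sigma_j^2}{(\sigma_j^2+t^2)^2},\qquad\Delta T=2T^2+4T_2\quad(\text{for }\beta=1).
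\end{equation}

The expectation in the next proposition would vanish if $M-M_0$ had independent standard Gaussian entries.

\begin{proposition}\label{prop-stein}
Let $K\ge\max\{L,\ell\}$ and $t\ge0$, and assume that $t\ge\eta$ or $\eta=1$. Let $\Phi$ be a real $C^2$ function on $\F^{m\times m}$. Suppose that at every point of its support $R_t$ exists and
$$\Lambda\le K,\qquad|R_t|\preceq KW,\qquad|\partial_D^k\Phi|\le K\rho_X(D)^k\quad\text{for all $D$ and }k=0,1,2.$$
Let $F=F_t$, or let $t=0$ and $F=T$. Then
$$\left|\E\left[\frac1\beta\big(\Phi\,\Delta F+\ip{\nabla\Phi}{\nabla F}\big)-\frac1m\Phi\,\ip{X-X_0}{\nabla F}\right]\right|\le K^{O(1)}\delta.$$
\end{proposition}

\begin{proof}
Let $\Omega$ be the support of $\Phi$. On $\Omega$ we have
\begin{equation}\label{Fbound}
|\partial_D^kF|\le K^{O(1)}\rho_X(D)^k\qquad(k=1,2,3).
\end{equation}
For $F=T$ this is Lemma \ref{lem-der}, since $\Tr|R_t|\le2K\Lambda$. For $F=F_t$ it follows from \eqref{Fder} when $k\ge2$ or $t\ge\eta$. In the remaining case $k=1$ and $t<\eta=1$, we use $R_t-R_1=i(t-1)R_1R_t$ and $|\Tr(R_1R_t\widehat D)|\le\|R_1\|_FK\rho_X(D)$.

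Consider the quadratic form
$$Q_X(D)=\Phi\,\partial_D^2F+\partial_D\Phi\,\partial_DF,$$
which is zero for $X\notin\Omega$. We first show that
\begin{equation}\label{step1}
\left|\E\left[\Phi\,\ip{X-X_0}{\nabla F}-\sum_iQ_X(A_i)\right]\right|\le K^{O(1)}\delta m.
\end{equation}

Fix $i$ and condition on the other coefficients. For $|s|\le L$, let $X(s)$ be the matrix $X$ with $\xi_i$ replaced by $s$. Put
$$f(s)=(\Phi\,\partial_{A_i}F)(X(s)),\qquad r(s)=\rho_{X(s)}(A_i).$$
Then $f'(s)=Q_{X(s)}(A_i)$, and by \eqref{Fbound},
\begin{equation}\label{fbound}
|f^{(k)}(s)|\le K^{O(1)}r(s)^{k+1}\mathbf 1_{X(s)\in\Omega}\qquad(k=0,1,2).
\end{equation}
We claim that
\begin{equation}\label{onevar}
\left|\E_{\xi_i}\big[\xi_if(\xi_i)-f'(\xi_i)\big]\right|\le K^{O(1)}\,\E_{\xi_i}\big[\psi(r(\xi_i))\mathbf 1_{\Lambda(X(\xi_i))\le\ell K}\big].
\end{equation}

Suppose first that some $s_0$ satisfies $X(s_0)\in\Omega$ and $r(s_0)\le\frac1{16L\ell}$. By Lemma \ref{lem-stable}, every $s$ satisfies $r(s)\le\frac1{16L}$ and $\Lambda(X(s))\le\ell K$. A second application of the lemma gives $r(s')\le\ell r(s)$ for all $s,s'$. Expand $f$ and $f'$ at zero and use $\E\xi_i=0$ and $\E\xi_i^2=1$. This bounds the left side of \eqref{onevar} by
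$$2L\sup_s|f''(s)|\le K^{O(1)}\inf_sr(s)^3,$$
which proves \eqref{onevar} in this case.

Otherwise $r(s)>\frac1{16L\ell}$ whenever $X(s)\in\Omega$. For such $s$ we have $r(s)+r(s)^2\le K^{O(1)}\psi(r(s))$. Then \eqref{onevar} follows by applying \eqref{fbound} to the two terms separately.

Now average \eqref{onevar} over the other coefficients and sum over $i$. Lemma \ref{lem-sum} gives \eqref{step1}.

It remains to compare $\sum_iQ_X(A_i)$ with the trace of $Q_X$. For $X\in\Omega$ we can write
\begin{equation}\label{projective}
Q_X(D)=\sum_a\gamma_a\ip{D}{B_a}\ip{D}{B_a'},\qquad\sum_a|\gamma_a|\le K^{O(1)},
\end{equation}
where $B_a$ and $B_a'$ have rank one and norm one. For the term $\Phi\,\partial_D^2F$, this follows from \eqref{hessF} or \eqref{hessT} and the bound $\Tr|R_t|\le2K^2$. Indeed, $\re d_{jk}$ and $\im d_{jk}$ are inner products of $D$ with such matrices. For the other term, Lemma \ref{lem-sum} gives $|\partial_D\Phi|+|\partial_DF|\le K^{O(1)}\|D\|$. So $\nabla\Phi$ and $\nabla F$ have nuclear norm $K^{O(1)}$, and we use their singular value decompositions.

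The trace of $Q_X$ is $\sum_a\gamma_a\ip{B_a}{B_a'}$, and it is also $\Phi\,\Delta F+\ip{\nabla\Phi}{\nabla F}$. By \eqref{iso} and \eqref{projective},
$$\left|\sum_iQ_X(A_i)-\frac m\beta\big(\Phi\,\Delta F+\ip{\nabla\Phi}{\nabla F}\big)\right|\le K^{O(1)}\delta m.$$
Together with \eqref{step1}, this proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{main-2}}\label{sec-anti}

Fix a smooth non-increasing function $\vartheta$ that equals $1$ on $(-\infty,9]$ and $0$ on $[10,\infty)$. For $K\ge\max\{L,\ell\}$, define the cutoff
$$\chi_\eta=\vartheta(\Lambda_\eta/K).$$
By \eqref{Lambda}, \eqref{wlower} and Lemma \ref{lem-der}, we have $|\partial_D^k\Lambda_\eta|\le C\ell\Lambda_\eta\,\rho_X(D)^k$ for $k=1,2$. Suppose that $t\ge\eta$, or that $\eta=1$ and $\frac1K\le t\le1$. Then $|R_t|\preceq4KW$, so Proposition \ref{prop-stein} applies to $\Phi=\chi_\eta$ and $F=F_t$, with $K^{O(1)}$ in place of $K$. Both functions are non-decreasing in each singular value, so $\ip{\nabla\chi_\eta}{\nabla F_t}\ge0$. Hence there is an absolute constant $c_0\ge1$ such that, whenever $K^{c_0}\delta\le1$,
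\begin{equation}\label{master}
\frac1\beta\E[\chi_\eta\Delta F_t]\le\E[\chi_\eta J_t]+1,\qquad\text{where }J_t=\frac1m\ip{X-X_0}{\nabla F_t}.
\end{equation}
We assume $K^{c_0}\delta\le1$ from now on.

We draw two consequences from \eqref{master}. For $t\ge\eta\ge1$, formula \eqref{laplace} gives $\frac1\beta\Delta F_t\ge Y_t^2-Y_t$, and so
\begin{equation}\label{large}
\E[\chi_\eta Y_t^2]\le\E[\chi_\eta Y_t]+\E[\chi_\eta J_t]+1.
\end{equation}
Keeping only the diagonal terms of $Y_t^2$ in \eqref{laplace} gives
$$\frac1\beta\Delta F_t\ge\sum_j\frac{t^2-\sigma_j^2}{(\sigma_j^2+t^2)^2}=-\frac{\partial Y_t}{\partial t}.$$
Integrating \eqref{master} over $t\in[\eps,1]$, we get for $\frac1K\le\eps\le1$ that
\begin{equation}\label{small}
\E[\chi_1Y_\eps]\le\E[\chi_1Y_1]+\int_\eps^1\E[\chi_1J_t]\,dt+1.
\end{equation}
If $\sigma_m(X)\le\eps$, then $Y_\eps\ge\frac1{2\eps}$. Therefore
\begin{equation}\label{markov}
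\PP(\sigma_m(X)\le\eps)\le2\eps\,\E[\chi_1Y_\eps]+\PP(\Lambda_1>K).
\end{equation}

Let $\nu=\|X-X_0\|/m$, so that
\begin{equation}\label{drift}
J_t\le\nu\sum_j\frac{\sigma_j}{\sigma_j^2+t^2}.
\end{equation}
Isotropy gives $\sum_i|x^*M_iy|^2\le3$ for unit $x,y$. Summing over an orthonormal basis in $x$ or in $y$, we get $\|\sum_i\widehat M_i^2\|\le3m$. The matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} now gives $\PP(\nu\ge s)\le2m\exp(-s^2/(24L^2))$. Thus $\E\nu^2\le CL^2\ell$.

\begin{lemma}\label{lem-apriori}
For $1\le\eta\le m$ and $t\ge\eta$,
$$\E[\chi_\eta Y_t^2]\le CL^2\ell^3,\qquad\E[\chi_\eta\Lambda_\eta^2]\le CL^2\ell^5.$$
Moreover, $\PP(\Lambda_1>K)\le CL^2\ell^6K^{-2}$.
\end{lemma}

\begin{proof}
Let $\mathcal Y^2=\sup_{t\ge\eta}\E[\chi_\eta Y_t^2]$, which is at most $m^2$. By \eqref{Lambda} and Minkowski's inequality,
$$\E[\chi_\eta\Lambda_\eta^2]^{1/2}\le1+\ell\mathcal Y.$$
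By \eqref{drift} and \eqref{wlower}, $J_t\le4\nu\Lambda_\eta$ for $t\ge\eta$. So \eqref{large} and the Cauchy--Schwarz inequality give
$$\mathcal Y^2\le\mathcal Y+CL\ell^{1/2}(1+\ell\mathcal Y)+1.$$
Hence $\mathcal Y\le CL\ell^{3/2}$, which proves the first two bounds.

To remove the cutoff we compare consecutive scales. If $2\eta\le m$, then by \eqref{wlower},
$$w_\eta(\sigma)-w_{2\eta}(\sigma)\le\frac{\eta}{\sigma^2+\eta^2}\le\frac2{\max\{\sigma,2\eta\}}\le8w_{2\eta}(\sigma).$$
So $\Lambda_\eta\le9\Lambda_{2\eta}$. If $\eta>\frac m2$, then $\Lambda_\eta\le1+\frac m\eta\le3\le K$.

Suppose that $\Lambda_1>K$, and let $\eta\le m$ be the largest power of two with $\Lambda_\eta>K$. Then $\Lambda_\eta\le9K$, so $\chi_\eta\Lambda_\eta^2>K^2$. There are at most $\ell$ powers of two in $[1,m]$. Markov's inequality and a union bound finish the proof.
\end{proof}

We now prove Theorem \ref{main-2}. We have $\int_0^1\frac{\sigma\,dt}{\sigma^2+t^2}\le\frac2{\max\{\sigma,1\}}\le8w_1(\sigma)$. So \eqref{drift} gives $\int_\eps^1J_t\,dt\le8\nu\Lambda_1$. By \eqref{small} and Lemma \ref{lem-apriori}, $\E[\chi_1Y_\eps]\le CL^2\ell^3$.

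Suppose that $\delta^{1/c_0}\le\eps\le L^{-2}\ell^{-3}$. Then we may take $K=\frac1\eps$, and \eqref{markov} yields
$$\PP(\sigma_m(X)\le\eps)\le CL^2\ell^3\eps+CL^2\ell^6\eps^2\le2CL^2\ell^3\eps.$$
For $\eps>L^{-2}\ell^{-3}$ this bound is trivial. For $\eps<\delta^{1/c_0}$ we use monotonicity in $\eps$. This proves Theorem \ref{main-2}. \qed

\subsection{Proof of Theorem \ref{main-1}}

Now $X_0=0$ and $m\to\infty$. Take $\eta=1$ and $K=\lceil\ell^7\rceil$, and write $\chi=\chi_1$ and $\Lambda=\Lambda_1$. We choose $c_{1.2}$ so large that the finitely many errors $K^{O(1)}\delta_m$ arising in this proof tend to zero. By Lemma \ref{lem-apriori},
\begin{equation}\label{rare}
K\,\PP(\Lambda>K)\longrightarrow0.
\end{equation}

We first show that no mass accumulates at zero. Since $X_0=0$, we have $J_t=\frac1m\sum_j\frac{\sigma_j^2}{\sigma_j^2+t^2}\le1$. So \eqref{large} gives $\E[\chi Y_1]^2\le\E[\chi Y_1]+2$, that is, $\E[\chi Y_1]\le2$. By \eqref{small} and \eqref{markov}, for every fixed $0<\eps\le1$,
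\begin{equation}\label{noatom}
\limsup_{m\to\infty}\PP(\sigma_m(X)\le\eps)\le8\eps.
\end{equation}

Next we replace the minimum by a smooth function. Let $\lambda_j=\sigma_j(X)^2$ and $p=K^2$, and put
$$z=\Big(\sum_j\lambda_j^{-p}\Big)^{-1/p},$$
with $z=0$ if $X$ is singular. Then $m^{-1/p}\lambda_m\le z\le\lambda_m$, so it suffices to find the limiting law of $z$.

Write $\partial_j=\partial/\partial\lambda_j$. The numbers $\pi_j=(z/\lambda_j)^p$ sum to one, and $\partial_jz=\pi_j^{1+1/p}$. Since $m^{-a}\le\sum_j\pi_j^{1+a}\le1$ for $a\ge0$, we get
\begin{equation}\label{softmin}
\sum_j\partial_jz=1+O(\ell K^{-2}),\qquad\sum_j\frac{\partial_jz}{\lambda_j}=\frac{1+O(\ell K^{-2})}{z}.
\end{equation}
Also $\sum_j|\partial_j\Lambda|\le\Lambda$, and therefore
\begin{equation}\label{cutder}
\sum_j|\partial_j\chi|\le C\,\mathbf 1_{\Lambda>K}.
\end{equation}
For a smooth symmetric function $\Phi$ of the $\lambda_j$, we have
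\begin{equation}\label{grad}
\ip{\nabla\Phi}{\nabla F_0}=2\sum_j\partial_j\Phi,\qquad\ip{\nabla\Phi}{\nabla T}=-4\sum_j\frac{\partial_j\Phi}{\lambda_j}.
\end{equation}
Finally, $\ip{X}{\nabla F_0}=m$, $\ip{X}{\nabla T}=-2T$ and $\Delta F_0=-(2-\beta)T$.

Call $\phi$ a \emph{test function} if it is smooth on $[0,\infty)$, zero near $0$, and constant near infinity. We abbreviate $\phi(z)$ to $\phi$. On the support of $\chi\phi$, all $\lambda_j$ are bounded below by a positive constant depending only on $\phi$. So there
$$|R_0|\preceq O_\phi(1)\,W,\qquad T=O_\phi(\Lambda)=O_\phi(K).$$
We have $\log z=-\frac1p\log(\frac12\Tr R_0^{2p})$ and $\|R_0^{2p}\|_F\le\Tr R_0^{2p}$. Hence, for large $m$, Lemma \ref{lem-der} gives
$$|\partial_D^k\log z|+|\partial_D^kT|\le K^{O(1)}\rho_X(D)^k\qquad(k=1,2)$$
on this support. The function $s\mapsto\phi(e^s)$ has bounded derivatives. So Proposition \ref{prop-stein} applies with $t=0$ to $\Phi=\chi\phi$ and to $\Phi=\chi\phi T$, with $K^{O(1)}$ in place of $K$.

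Two kinds of terms are negligible in these applications. By \eqref{cutder} and \eqref{grad}, a term containing a derivative of $\chi$ is $O_\phi(K)\mathbf 1_{\Lambda>K}$, and its expectation tends to zero by \eqref{rare}. The errors in \eqref{softmin} contribute $O_\phi(\ell/K)$.

The choice $(\Phi,F)=(\chi\phi,F_0)$ gives
\begin{equation}\label{loop1}
\E\,\chi\big[2\phi'-\beta\phi-(2-\beta)\phi T\big]\longrightarrow0.
\end{equation}

Let $\mu$ be a subsequential limit of the law of $z$ on $[0,\infty]$, and let $S(s)=\mu((s,\infty])$. By \eqref{noatom}, $S(0+)=1$. Every $g\in C_c^\infty(0,\infty)$ is the derivative of a test function $\phi$, and then
$$\int\phi\,d\mu=\int gS\,ds.$$
On $(0,\infty)$ we have $\mu=-S'$ as distributions.

If $\beta=2$, then \eqref{loop1} says that $\int g\,d\mu=\int gS\,ds$. So $S'=-S$, and $S(s)=e^{-s}$.

If $\beta=1$, we have to eliminate $T$ from \eqref{loop1}. The choices $(\Phi,F)=(\chi\phi T,F_0)$ and $(\Phi,F)=(\chi\phi,T)$ give
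\begin{align*}
\E\,\chi\big[-\phi T^2-2\phi T_2+2\phi'T-\phi T\big]&\longrightarrow0,\\
\E\,\chi\big[2\phi T^2+4\phi T_2-4\phi'/z\big]&\longrightarrow0.
\end{align*}
In the second line we dropped the term $\frac2m\chi\phi T=O_\phi(K/m)$. Adding half of the second line to the first cancels both $T^2$ and $T_2$, and leaves
$$\E\,\chi\big[(2\phi'-\phi)T-2\phi'/z\big]\longrightarrow0.$$
Now apply \eqref{loop1} to the test function $2\phi'-\phi$. In the limit we obtain
$$\int\left(4\phi''(s)-4\phi'(s)+\phi(s)-\frac{2\phi'(s)}{s}\right)d\mu(s)=0.$$
This says that
$$4S''+\Big(4+\frac2s\Big)S'+S=0$$
on $(0,\infty)$, in the sense of distributions and hence classically. The general solution is
$$S(s)=a\,e^{-s/2-\sqrt s}+b\,e^{-s/2+\sqrt s}.$$
Since $S\ge0$ for large $s$, we have $b\ge0$. On the other hand $T\ge0$, so \eqref{loop1} gives $\int(2\phi'-\phi)\,d\mu\ge0$ whenever $\phi'\ge0$. Thus
$$0\le-2S'(s)-S(s)=\frac{1}{\sqrt s}\left(a\,e^{-s/2-\sqrt s}-b\,e^{-s/2+\sqrt s}\right),$$
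which forces $b\le0$. So $b=0$, and $S(0+)=1$ gives $a=1$.

In both cases the limit does not depend on the subsequence. Since $\lambda_m=m\,\sigma_m(M)^2$, setting $s=\eps^2$ gives \eqref{edelman}. \qed

\subsection{Proofs of Corollary \ref{cor-gauss} and Proposition \ref{prop-example}}

\begin{proof}[Proof of Corollary \ref{cor-gauss}]
Replace each $M_i$ by $N$ copies of $N^{-1/2}M_i$, and use independent signs as coefficients. The new family is $\delta_m$-isotropic, and it is $\delta_m$-spread when $N$ is large. For fixed $m$, the new matrix converges in law to $M$ as $N\to\infty$. Choose $N=N(m)$ so large that, in addition, the two laws of $\sqrt m\,\sigma_m$ are within $\frac1m$ in the L\'evy metric. Then apply Theorem \ref{main-1}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-example}]
Let $\theta=\sqrt{m/n}$. Let $\mathcal N$ be a $\frac14$-net of the unit sphere with at most $9^m$ points. For $x,y,x',y'\in\mathcal N$, the variables $\zeta_i=x^TS_iy$ and $\zeta_i'=x'^TS_iy'$ are subgaussian with an absolute constant. We have $\E\zeta_i\zeta_i'=\ip{xy^T}{x'y'^T}$, $\E\psi(\theta|\zeta_i|)\le C\theta^3$ and $\psi(\theta|\zeta_i|)\le\theta^2\zeta_i^2$. By Bernstein's inequality, each of the bounds
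$$\left|\frac1n\sum_i\zeta_i\zeta_i'-\ip{xy^T}{x'y'^T}\right|\le C\theta,$$
$$\sum_i\psi(\theta|\zeta_i|)\le C\big(n\theta^3+\theta^2\sqrt{nm}\big)=2C\theta m$$
fails with probability at most $2e^{-12m}$. So both hold on all of $\mathcal N^4$ with probability at least $1-e^{-m}$.

The sphere lies in $\frac43\,\mathrm{conv}(\mathcal N)$. Hence every rank-one matrix of norm one is a convex combination of matrices $\frac{16}9xy^T$ with $x,y\in\mathcal N$. The first bound extends to all such matrices by bilinearity. The second extends because $\psi(|s|)$ is comparable to the convex function $\psi_0(s^2)$ from the proof of Lemma \ref{lem-sum}. Each extension loses only a constant factor.
\end{proof}

\section{Proofs of Theorem \ref{main-3} and Corollary \ref{cor-sum}}

All matrices in this section are real. Until the last subsection, $M$ satisfies the hypothesis of Theorem \ref{main-3}. The case $m=1$ is immediate, so let $m\ge2$.

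By \cite[Theorem 2.1]{Nie}, an affine space of real matrices contains an invertible matrix if, for all unit $x,y$, it contains a matrix $N$ with $x^TNy\ne0$. This applies to the support of $M$. So $\det M$ is a non-zero polynomial in Gaussian variables, and $M$ is almost surely invertible.

\subsection{All but four singular values}

\begin{lemma}\label{lem-tilt}
Let $N$ be a $k\times k$ matrix with jointly Gaussian entries. Suppose that $\Var(x^TNy)\ge\frac12$ for all unit vectors $x,y$. Then
$$\E\|\adj N\|_F^2\le8k\,\E\big[(\det N)^2\big].$$
\end{lemma}

\begin{proof}
Write $N=N_0+\sum_ig_iN_i$ with independent standard normal $g_i$. Regard $P=\det N$ and $Q=\adj N$ as polynomials in $g$. Differentiating the identity $N^{-1}=Q/P$ gives
$$QN_iQ=(\partial_iP)Q-P\,\partial_iQ,$$
and this holds for all matrices by continuity. Each entry of $QN_iQ$ pairs $N_i$ with a row and a column of $Q$. So the hypothesis gives $\sum_i\|QN_iQ\|_F^2\ge\frac12\|Q\|_F^4$, and hence
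$$\frac1{\sqrt2}\|Q\|_F^2\le|\nabla P|\,\|Q\|_F+|P|\Big(\sum_i\|\partial_iQ\|_F^2\Big)^{1/2}.$$
By the Hermite expansion, every polynomial $f$ of degree at most $k$ satisfies $\E|\nabla f|^2\le k\,\E f^2$. Taking expectations and using the Cauchy--Schwarz inequality, we get
$$\frac1{\sqrt2}\,\E\|Q\|_F^2\le2\sqrt k\,\big(\E P^2\big)^{1/2}\big(\E\|Q\|_F^2\big)^{1/2}.$$
The lemma follows.
\end{proof}

Lemma \ref{lem-tilt} bounds $\|N^{-1}\|_F^2$ under the measure weighted by $(\det N)^2$. To produce this weight, we solve two linear systems with random right-hand sides.

\begin{lemma}\label{lem-count}
We have $\E\sum_{j=1}^m\big(1+m\sigma_j(M)^2\big)^{-1}\le12$.
\end{lemma}

\begin{proof}
We may assume $m\ge5$. Let $\Sigma(M)=\sum_{j\le m-4}\sigma_j(M)^{-2}$. It suffices to prove $\E\Sigma(M)\le8m$.

Fix an $m\times2$ matrix $V$ of rank two. Take an orthonormal basis whose first two vectors span the columns of $V$. In this basis, write
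$$M=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix},$$
where $M_{11}$ is $2\times2$. The block $M_{11}$ is a non-degenerate Gaussian matrix of its type, so it is almost surely invertible. Condition on $MV$, or equivalently on $M_{11}$ and $M_{21}$. Then the Schur complement
$$N=M_{22}-M_{21}M_{11}^{-1}M_{12}$$
has jointly Gaussian entries.

For unit $x,y$ we have $x^TNy=\ip{M}{B_0}$, where $B_0$ is a rank-one matrix, fixed by the conditioning, with lower right block $xy^T$. The conditional variance of this Gaussian variable is the minimum of the unconditional variance $\Var\ip{M}{B_0+Z}$, with $B_0$ held fixed, over matrices $Z$ supported on the first two columns. Each $B_0+Z$ has rank at most three and lower right block $xy^T$. Its symmetric part therefore has squared Frobenius norm at least $\frac12$. So, for either type, $N$ conditionally satisfies the hypothesis of Lemma \ref{lem-tilt}.

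The matrix $N^{-1}$ is the lower right block of $M^{-1}$. After padding with zeros, it differs from $M^{-1}$ by a matrix of rank at most four. Hence $\Sigma(M)\le\|N^{-1}\|_F^2$. Since $\det M=\det M_{11}\det N$, Lemma \ref{lem-tilt} gives
$$\E\big[\Sigma(M)(\det M)^2\mid MV\big]\le8m\,\E\big[(\det M)^2\mid MV\big].$$
Let $q$ be the standard Gaussian density on $\R^{m\times2}$. Multiply by $q(MV)$, take expectations, and integrate over $V$. Because $\int q(MV)\,dV=(\det M)^{-2}$, the result is $\E\Sigma(M)\le8m$.
\end{proof}

\subsection{Regularity of the density}

We need a localized Nikolskii inequality. Kernel estimates of this kind are known for Hermite expansions \cite{PX}, and we include a short proof of the form we use.

\begin{lemma}\label{lem-kernel}
Let $f(t)=P(t)e^{-a(t-b)^2/2}$, where $P$ is a real polynomial of degree at most $2m$, $0<a\le2$ and $b\in\R$. Then for every $s$,
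$$|f(s)|\le C\sqrt m\int_\R\frac{|f(t)|}{1+m(s-t)^2}\,dt.$$
\end{lemma}

\begin{proof}
Let $d=\lceil4m/a\rceil$, so that $d\ge2m$ and $4m\le ad\le6m$. By an affine change of variable, it suffices to prove the inequality for $a=1$, $b=0$ and $\deg P\le d$, with $d$ in place of $m$.

Let $h_0,h_1,\ldots$ be the orthonormal Hermite functions, so that $f$ lies in the span of $h_0,\ldots,h_d$. Fix a smooth function $\omega$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\omega_k=\omega(k/d)$. The operator $\Gamma$ with kernel
$$\Gamma(s,t)=\sum_k\omega_kh_k(s)h_k(t)$$
fixes $f$. So it suffices to show that $(1+d(s-t)^2)|\Gamma(s,t)|\le C\sqrt d$.

A unit vector $h$ in the span of $h_0,\ldots,h_r$ satisfies $\|h'\|_2^2\le2r+1$, by the harmonic oscillator equation. Hence $h(s)^2\le2\|h\|_2\|h'\|_2\le2\sqrt{2r+1}$. It follows that an operator of norm $\kappa$ on this span has a kernel bounded by $2\kappa\sqrt{2r+1}$. In particular, $|\Gamma(s,t)|\le C\sqrt d$.

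Let $H$ be multiplication by $t$, so that $Hh_k=\sqrt{(k+1)/2}\,h_{k+1}+\sqrt{k/2}\,h_{k-1}$. Then $(s-t)^2\Gamma(s,t)$ is the kernel of the double commutator $[H,[H,\Gamma]]$. Its matrix in the Hermite basis is symmetric. The only non-zero entries on or above the diagonal are in positions $(k,k)$ and $(k,k+2)$, and they equal
$$(\omega_k-\omega_{k+1})-k(\omega_{k+1}-2\omega_k+\omega_{k-1})$$
and
$$\tfrac12\sqrt{(k+1)(k+2)}\,(\omega_{k+2}-2\omega_{k+1}+\omega_k).$$
These are $O(1/d)$ and vanish for $k>2d$. So the double commutator has norm $O(1/d)$, and $(s-t)^2|\Gamma(s,t)|\le Cd^{-1/2}$.
\end{proof}

We use the following form of the Kac--Rice formula \cite[Chapter 6]{AW}. Let $G$ be a smooth Gaussian function on a compact Riemannian manifold. Suppose that $Z_\tau=(G(\tau),\nabla G(\tau))$ has a non-degenerate density $q_\tau$ at every point $\tau$. Then almost surely all critical points of $G$ are non-degenerate, and the expected counting measure of the critical values has density
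\begin{equation}\label{kacrice}
\varrho(t)=\int q_\tau(t,0)\,\E\big[|\det\nabla^2G(\tau)|\;\big|\;Z_\tau=(t,0)\big]\,d\tau.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main-3}]
For the real type, take $G(u,v)=u^TMv$ on $S^{m-1}\times S^{m-1}$. Its critical values are the numbers $\pm\sigma_j(M)$. A linear functional of $Z_{(u,v)}$ has the form
$$\ip{M}{c\,uv^T+xv^T+uy^T},\qquad x\perp u,\quad y\perp v.$$
The matrix here has rank at most two and squared Frobenius norm $c^2+|x|^2+|y|^2$. So $Z_\tau$ has covariance at least $I$.

For the symmetric type, take $G(v)=v^TMv$ on $S^{m-1}$. Its critical values are the eigenvalues of $M$. The functionals are now $\ip{M}{c\,vv^T+xv^T+vx^T}$ with $x\perp v$, and again $Z_\tau$ has covariance at least $I$.

In both cases \eqref{kacrice} applies. Almost surely each singular value accounts for at most four critical points. So Lemma \ref{lem-count} gives
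\begin{equation}\label{mass}
\int_\R\frac{\varrho(t)}{1+mt^2}\,dt\le48.
\end{equation}

Fix $\tau$. Since $Z_\tau$ has covariance at least $I$, the function $q_\tau(t,0)$ is a constant multiple of $e^{-a(t-b)^2/2}$ with $0<a\le1$. By Gaussian regression, the conditional law of the Hessian is that of $H_0+tH_1$. Here $H_1$ is deterministic and the law of $H_0$ does not depend on $t$. For each value of $H_0$, the determinant $\det(H_0+tH_1)$ is a polynomial in $t$ of degree at most $2m$.

Apply Lemma \ref{lem-kernel} to $q_\tau(t,0)\det(H_0+tH_1)$, and integrate over $H_0$ and $\tau$. We obtain
$$\varrho(s)\le C\sqrt m\int_\R\frac{\varrho(t)}{1+m(s-t)^2}\,dt.$$
If $|s|\le m^{-1/2}$, then $1+mt^2\le3(1+m(s-t)^2)$. So \eqref{mass} gives $\varrho(s)\le C\sqrt m$ for these $s$. Integrating over $|s|\le\eps m^{-1/2}$ proves the first claim for $\eps\le1$, and it is trivial for $\eps>1$.

In the symmetric case, $M-EI$ satisfies the same hypothesis for every real $E$. So the density of eigenvalues is at most $C\sqrt m$ everywhere.
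\end{proof}

\subsection{Proof of Corollary \ref{cor-sum}}

We follow the reduction in \cite[Section 3]{Nie}. It rests on the following statement \cite[Theorem 3.1]{Nie}, where $c$ is an absolute constant. Consider a measurable family of sets of VC-dimension at most $d$, and $n\ge\frac{cd}\gamma\log\frac2\gamma$ independent random points. With probability at least $1-e^{-n\gamma/c}$, every set of the family that contains at least $n\gamma$ of the points in expectation contains at least $\frac{n\gamma}2$ of them.

We apply this to the sets $\{N:\ip{N}{B}^2>\alpha^2\}$, where $B$ is a test matrix. They are defined by the sign of a polynomial of degree four in $6m$ real parameters. By Warren's theorem \cite{Warren}, their VC-dimension is $O(m)$. So if $c_{1.8}$ is large enough, then with probability at least $1-e^{-n\gamma/c}$,
$$\frac1n\sum_{i=1}^n\ip{M_i}{B}^2\ge\frac{\alpha^2\gamma}2\|B\|_F^2$$
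for all test matrices $B$. On this event, condition on $M_0,\ldots,M_n$ and apply Theorem \ref{main-3} to $\sqrt{2/(\alpha^2\gamma)}\,M$. \qed

\end{document}
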